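# The Onset of Specialization in Deep Random Networks of Extensive Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a Bayes-optimal learner first becomes correlated with an individual neuron of a random network whose widths are proportional to the input dimension $d$. Cui, Krzakala and Zdeborová conjectured that with $n=O(d)$ samples every overlap between a target neuron and a posterior neuron is $O(d^{-1/2})$. We determine how far this property extends, for isotropic Gaussian inputs, smooth odd activations, fixed depth and positive label noise. In the proportional regime the largest overlap has order exactly $\sqrt{\log d/d}$. It vanishes whenever $n=o(d^2/\log d)$. For regression, we construct an estimator that correlates with some neuron once $n$ exceeds an explicit multiple of $d^2/\log d$. For one hidden layer we prove a matching lower bound, constant included, so the transition is sharp and discontinuous. The lower bound replaces the neurons with small readout by Gaussian noise, at a cost below the information needed to learn a single neuron.

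## 1. Introduction

A learner can predict a neural network in two ways. It can fit an aggregate of the weights, such as their product, or it can identify the neurons themselves. The second mechanism is called *specialization*, and the sample size at which it starts is a basic quantity in the theory of feature learning.

Cui, Krzakala and Zdeborová [1] derived the Bayes-optimal error of deep Gaussian networks when the dimension $d$, the widths and the sample size $n$ are proportional. Their derivation rests on a non-specialization hypothesis, stated as Conjecture 3.2 and as the last part of Conjecture 3.4. It says that the *largest* overlap between a neuron of the target and a neuron of a posterior sample is $O(d^{-1/2})$. By analogy with committee machines, they suggest that overlaps stay small while $n/d$ is at most of the order of the width. They leave a rigorous control open.

Their error formula has since been proved under smoothness and noise assumptions [3]. That does not settle the hypothesis, because one neuron carries a vanishing share of the label variance. Its recovery changes the free energy by an amount of order $d$, while the free energy itself has order $n$. Here we work at this finer precision.

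**Main contributions.** We assume isotropic Gaussian inputs, positive label noise, fixed depth and smooth odd activations (Section 2).

- At every depth, the largest overlap has order exactly $\sqrt{\log d/d}$ when $n=O(d)$. The conjecture of [1] thus holds after a logarithmic correction, and the correction is necessary.
- At every depth, the largest overlap vanishes for $n=o(d^2/\log d)$.
- This range cannot be enlarged. For regression with $n\ge(\tau_\star+\varepsilon)d^2/\log d$, where $\tau_\star$ is explicit, an estimator has order-one correlation with some neuron.
- For one hidden layer, no estimator achieves this when $n\le(\tau_\star-\varepsilon)d^2/\log d$. The attainable correlation jumps at $\tau_\star$.

### 1.1 Related works

**Proportional regime.** Camilli, Tieplova, Bergamin and Barbier [3] prove that a deep network and its equivalent linear model have the same mutual information per sample and the same Bayes error for $n=o(d^{3/2})$. These results concern averaged quantities and stop well before the scale studied here.

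**Specialization.** For a fixed number of hidden units, the transition was analysed in [2, 7]. At extensive width, replica computations treat quadratic activations [6] and general activations [4]. The latter predict that neurons with large readouts specialize first.

The closest work is that of Nguyen and Barbier [5]. By a heuristic cavity argument they obtain a learnability criterion for each neuron of a shallow network. Applied to the largest of the Gaussian readouts, it gives our constant $\tau_\star$ for one hidden layer. We prove that this prediction is correct, assuming neither Gaussian cavity fields nor overlap concentration.

**Single spikes.** Thresholds for one planted direction are known for generalized linear models [8] and tensors [9, 10, 11]. We use the spherical Parisi formula [12, 13] and a planting argument of Achlioptas and Coja-Oghlan [14].

**Techniques.** Second moments of rotation-averaged likelihood ratios are standard in spiked models [15]. We combine them with second-order concentration [16] and the second-order Poincaré inequality [17]. We also use a Lindeberg argument as in [18], an information bound as in [21], and a Hessian estimate similar to that of [20].

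## 2. Setting

The data $\mathcal D$ consist of $n$ independent pairs $(x_\mu,y_\mu)$, with $x_\mu\sim\mathcal N(0,I_d)$, $\xi_\mu\sim\mathcal N(0,1)$ and

$$y_\mu=f(x_\mu)+\sqrt\Delta\,\xi_\mu,\qquad f=\frac{a\cdot h_L}{\sqrt{k_L}},\qquad h_\ell=\sigma_\ell(z_\ell),\qquad z_\ell=\frac{W_\ell h_{\ell-1}}{\sqrt{k_{\ell-1}}}.$$

Here $h_0=x$ and $k_0=d$. The weights $\Theta=(a,W_1,\dots,W_L)$ are independent standard Gaussians; other variances can be absorbed in the activations. We let $d\to\infty$ with $L$ fixed and $k_\ell/d\to\gamma_\ell\in(0,\infty)$.

With $Z\sim\mathcal N(0,1)$ and $r_1=\rho_1=1$, set

$$r_{\ell+1}=\mathbb E\,\sigma_\ell(\sqrt{r_\ell}Z)^2,\qquad \kappa_\ell=\mathbb E\,\sigma_\ell'(\sqrt{r_\ell}Z),\qquad \rho_{\ell+1}=\kappa_\ell^2\rho_\ell .$$

The residual error of [1] is $\epsilon_r=r_{L+1}-\rho_{L+1}+\Delta$.

**Standing assumptions.** The noise variance $\Delta>0$ is fixed. Each $\sigma_\ell$ is odd and $C^3$, with bounded derivatives of orders one to three, and $\kappa_\ell\ne0$. The last activation is not linear. The activations $\tanh(2x)$ and $\mathrm{erf}(2x)$ used in [1] qualify.

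Let $\Theta'$ be a sample from the posterior given $\mathcal D$, with pre-activations $z'_\ell$. The **largest overlap** is

$$\mathcal Q=\max_{\ell,i,j}\big|\mathbb E_x[z_{\ell,i}(x)\,z'_{\ell,j}(x)]\big| .$$

Up to the absolute value and constant width ratios, this is the quantity in Conjectures 3.2 and 3.4 of [1]. For $L=1$ it equals $\max_{i,j}|(W_1W_1'^\top)_{ij}|/d$.

We index neurons by $\iota=(\ell,i)$ and write $v_\iota=\mathbb E_x[x\,z_\iota(x)]$ for the linear part of a pre-activation. In the first layer, $v_{1,i}$ is the $i$th row $w_i$ of $W_1/\sqrt d$. Throughout,

$$\zeta=\sqrt{\log d/d}.$$

Estimators may be randomized and have unlimited computing power. "With high probability" means with probability tending to one.

## 3. The Size of the Overlap

**Theorem 1.** At every fixed depth, and for every sequence $n=n(d)$,

$$\mathcal Q=O_{\mathbb P}\big(\zeta\sqrt{1+n/d}\,\big).$$

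If $n\le d^{3/2}$, then $\mathcal Q\ge\zeta/4$ with high probability.

Hence $\mathcal Q$ has order $\zeta$ in the proportional regime, and $\mathcal Q\to0$ for $n=o(d^2/\log d)$.

The conjectures in [1] use the signed maximum. Negating $W_1'$ together with the next layer preserves the posterior. So the signed maximum is also at least $\zeta/4$ with probability at least $1/2-o(1)$, and the rate $O(d^{-1/2})$ fails.

The upper bound comes from a reflection of input space. It moves a chosen neuron to a random direction, fixes the linear part of $f$, and changes $f$ by only $O(\zeta)$. The proof is in Appendix B.

## 4. Beyond the Proportional Regime

The threshold is expressed through the non-linear part of a last-layer neuron, averaged over the non-linear part of its input. Define

$$\psi(t)=\mathbb E\,\sigma_L\big(\sqrt{\rho_L}\,t+\sqrt{r_L-\rho_L}\,Z\big)-\kappa_L\sqrt{\rho_L}\,t,\qquad g(q)=\mathbb E[\psi(t)\psi(t')],$$

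where $t,t'$ are standard Gaussians with correlation $q$. For $L=1$, $\psi(t)=\sigma_1(t)-\kappa_1t$. The function $g$ is a nonzero odd power series with nonnegative coefficients and no linear term. Therefore

$$\Lambda_c=\inf_{0<q<1}\frac{-q-\log(1-q)}{g(q)},\qquad \tau_\star=\frac{\gamma_L\,\epsilon_r\,\Lambda_c}{2}$$

are positive and finite.

### 4.1 A lower bound for shallow networks

**Theorem 2.** Let $L=1$, let $n=\lfloor\tau d^2/\log d\rfloor$ for a fixed $\tau>0$, and let $0<\Lambda<\Lambda_c$. Put

$$I=\{i:\ n\,a_i^2\le\Lambda\,\epsilon_r\,k_1d\}.$$

For any polynomial number of unit-vector estimators $\hat w_j(\mathcal D)$,

$$\max_{i\in I}\max_j|w_i\cdot\hat w_j|\to0\quad\text{in probability}.$$

In particular, $\mathcal Q\to0$ in probability whenever $\limsup n\log d/d^2<\tau_\star$.

The last claim follows because $\max_ia_i^2=(2+o(1))\log d$. For $\tau<\tau_\star$ and $\Lambda$ close to $\Lambda_c$, the set $I$ then contains every neuron. The normalized rows of a posterior sample are estimators, also when that sample uses only part of the data.

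The difficulty is the value of the noise level. Revealing all other neurons would give the criterion with $\Delta$ in place of $\epsilon_r$. To obtain $\epsilon_r$, we must show that the other neurons hide a given neuron as effectively as Gaussian noise of the same variance.

Learning one direction costs order $d$ nats, so this comparison must be accurate to a small multiple of $d$, although $n$ is nearly $d^2$. Appendix D provides that accuracy, and Appendix E completes the proof.

### 4.2 An estimator for deep networks

**Theorem 3.** At every fixed depth there are $c_0,c_1>0$, depending only on $L$, $(\gamma_\ell)$, $(\sigma_\ell)$ and $\Delta$, with the following property. If $\liminf n\log d/d^2>\tau_\star$, there is a unit-vector estimator $\hat w$ such that

$$\max_\iota|v_\iota\cdot\hat w|\ge c_0\quad\text{with high probability}.$$

Moreover, $\liminf\mathbb P(\mathcal Q\ge c_1)\ge c_1$.

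The estimator removes the linear part of the labels and samples from a Gibbs measure for a single neuron. It is analysed in Appendix F. We make no claim that it is efficient.

### 4.3 The sharp transition

For one hidden layer, Theorems 2 and 3 locate the onset of specialization at

$$n_\star=\frac{\Lambda_c\,\epsilon_r}{2}\,\frac{k_1d}{\log d}.$$

Since $c_0$ does not depend on the distance to the threshold, the transition is discontinuous.

For $\sigma_1(x)=\mathrm{erf}(2x)$ one has $g(q)=\frac2\pi\big(\arcsin\frac{8q}9-\frac{8q}9\big)$. Evaluating the infimum numerically gives $n_\star\approx7.9\,(0.131+\Delta)\,k_1d/\log d$.

Theorems 1 and 2 also hold for the classification labels $\mathrm{sign}(y_\mu)$, which are functions of the regression labels. The constant $\tau_\star$ is claimed to be sharp only for regression.

## Conclusion

Under our assumptions, non-specialization extends from $n\sim d$ to $n=o(d^2/\log d)$ at every fixed depth, and no further in order of magnitude. It ends a logarithmic factor before the quadratic regime, because of the largest Gaussian readout weights. For one hidden layer the threshold is exact.

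For $L\ge2$ we determine its order but not its constant. Our constant $\tau_\star$ uses the last layer, and an earlier layer may specialize first. We also leave open noiseless labels, anisotropic inputs and the limiting value of $\mathcal Q$ above the threshold.

## Appendix A. Gaussian estimates

Unless stated otherwise, constants $C,c$ depend only on the architecture and on $\Delta$. We write $\|\cdot\|_p$ for the $L^p$ norm over $x$, $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, and $|\cdot|_p$ for vector norms. For a function $F$, let

$$v(F)=\mathbb E_x[xF]=\mathbb E_x\nabla F,\qquad F^\sharp=F-v(F)\cdot x,\qquad \mathsf h_p(F)=\big\|\,\|\nabla^2F\|_{\rm op}\big\|_p .$$

We put $v=v(f)$.

### A.1 Functions with small Hessian

We use the Gaussian Poincaré inequality $\|F-\mathbb EF\|_p\le C_p\|\,|\nabla F|\,\|_p$ for $p\ge2$, which also holds for Hilbert-valued $F$. Since $\nabla F^\sharp$ is centered, every matrix $B$ satisfies

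$$\big\|\,|B\nabla F^\sharp|\,\big\|_p\le C_p\|B\|_F\,\mathsf h_p(F).\tag{1}$$

For antisymmetric $A$, put $D_AF(x)=\nabla F(x)\cdot Ax$. The function $D_AF^\sharp$ is centered, and its gradient is $\nabla^2F\,Ax+A^\top\nabla F^\sharp$. By Poincaré and (1),

$$\|D_AF^\sharp\|_p\le C_p\|A\|_F\,\mathsf h_{2p}(F).\tag{2}$$

Let $F$ be centered and Lipschitz, with variance $\varsigma^2$. Its Stein kernel [17] is

$$\Gamma(x)=\int_0^1\nabla F(x)\cdot\mathbb E_{x'}\nabla F\big(tx+\sqrt{1-t^2}\,x'\big)\,dt .$$

It satisfies $\mathbb E[FG(F)]=\mathbb E[\Gamma G'(F)]$, and Poincaré gives $\|\Gamma-\varsigma^2\|_2\le2\,\mathrm{Lip}(F)\,\mathsf h_2(F)$. Differentiating along an interpolation, for smooth $\Psi$,

$$\mathbb E\Psi(F)-\mathbb E\Psi(\varsigma Z)=\frac12\int_0^1\mathbb E\big[(\Gamma-\varsigma^2)\,\Psi''(\sqrt tF+\sqrt{1-t}\,\varsigma Z)\big]dt.\tag{3}$$

Applying (3) to linear combinations, and using sub-Gaussian tails, gives the following fact.

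**(G)** Suppose $F$ is centered and $C$-Lipschitz, and $\mathsf h_2(F)\to0$. Then a continuous function of $(F,w\cdot x,w'\cdot x)$ with polynomial growth has, up to $o(1)$, the same expectation as under the Gaussian law with the same covariance. This is uniform over unit vectors $w,w'$.

### A.2 Typical weights

Let $\beta_\ell(x)=\partial f/\partial h_\ell$.

**Lemma 4.** For each fixed $p$ there is $C$ such that, with high probability:

- (a) $|a|+\max_\ell\|W_\ell\|_{\rm op}\le C\sqrt d$. Consequently $f$ and all $z_\ell$ are $C$-Lipschitz, and the matrix with rows $v_\iota$ has operator norm at most $C$.
- (b) The $L^p$ norms of $\max_\ell|\beta_\ell|_\infty$, of $\|\nabla^2f\|_{\rm op}$ and of $\max_\iota\|\nabla^2z_\iota\|_{\rm op}$ are at most $C\zeta$. That of $\max_\ell|\beta_\ell|_4$ is at most $Cd^{-1/4}$.
- (c) $\max_\iota|v_\iota\cdot v|\le C\zeta$.
- (d) $\|f\|_2^2=r_{L+1}+o(1)$ and $|v|^2=\rho_{L+1}+o(1)$. For an index $i$ independent of the hidden weights, $\|z_{L,i}\|_2^2=r_L+o(1)$ and $|v_{L,i}|^2=\rho_L+o(1)$.

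*Proof.* Part (a) is standard.

For (b), fix $x$ and hidden weights satisfying (a). Then $\beta_\ell$ is Gaussian, with covariance at most $(C/d)I$. For any fixed $q$ and a suitable $C$, the bounds $|\beta_\ell|_\infty\le C\zeta$ and $|\beta_\ell|_4\le Cd^{-1/4}$ fail with probability at most $d^{-q}$.

By Markov's inequality, with high probability they fail only on a set of $x$ of measure at most $d^{1-q}$. On that set $|\beta_\ell|\le C$ by (a). Taking $q$ large gives the bounds on $\beta_\ell$. The bound on the Hessian of $f$ follows from

$$\nabla^2f=\sum_\ell(\nabla z_\ell)^\top\mathrm{diag}\big(\beta_\ell\,\sigma_\ell''(z_\ell)\big)\nabla z_\ell .$$

Each $z_\iota$ is itself a network with an independent Gaussian readout, so the same argument and a union bound cover its Hessian.

For (c), given the hidden weights, $v_\iota\cdot v$ is centered Gaussian with variance at most $C/d$.

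For (d), let $b_j$ be the squared norm of the $j$th Hermite component of $h_L/\sqrt{k_L}$. Take standard Gaussian inputs $x,x'$ with correlation $q$. The law of large numbers, applied layer by layer, gives

$$\sum_jb_jq^j=\mathbb E_{x,x'}\frac{h_L(x)\cdot h_L(x')}{k_L}\longrightarrow K(q)$$

in probability. Here $K$ is the infinite-width kernel, with $K(1)=r_{L+1}$ and $K'(0)=\rho_{L+1}$. The $b_j$ are nonnegative with bounded sum, and $b_0=0$, so $b_1\to\rho_{L+1}$.

Finally, $\|f\|_2^2$ and $|v|^2$ have the form $a^\top Ma/k_L$ with $\|M\|_{\rm op}\le C$. They concentrate around $\sum_jb_j$ and $b_1$. The same argument applies to $z_{L,i}$. ∎

We call weights *typical* if they satisfy Lemma 4 for a sufficiently large fixed $p$. Typicality is invariant under $\Theta\mapsto\Theta O$, which denotes $W_1\mapsto W_1O$ for an orthogonal matrix $O$.

### A.3 Rotations

Haar measure on $SO(m)$, with the Frobenius Riemannian metric, satisfies $\mathrm{Ent}(u^2)\le2s_m\,\mathbb E|\nabla u|^2$ with $s_m\le C/m$ [19]. Hence a $K$-Lipschitz function is sub-Gaussian with variance proxy $s_mK^2$.

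We also use Proposition 2.1 of [16], after rescaling. If $T$ is Lipschitz, $|\nabla T|$ is $K$-Lipschitz and $0\le2s_mnK\le1$, then

$$\log\mathbb E\,e^{n(T-\mathbb ET)}\le2s_mn^2\,\mathbb E|\nabla T|^2.\tag{4}$$

## Appendix B. Proof of Theorem 1

### B.1 Upper bound

Put $G_j=z_j'/\max(1,\|z_j'\|_2)$, where $j$ runs over the neurons of the posterior sample. Since $\Theta'$ has the prior law, with high probability all the denominators are bounded.

We use only that the $G_j$ are $O(d)$ randomized functions of the data with norm at most one. By adding samples, we may therefore assume $n\ge d$. Decompose

$$\langle G_j,z_\iota\rangle=\langle G_j,z_\iota^\sharp\rangle+v(G_j)\cdot v_\iota .$$

**Non-linear parts.** Generate the target as $\Theta O$, with $O$ Haar in $SO(d)$, and condition on a typical $\Theta$. For fixed $G$ with $\|G\|_2\le1$, the function $O\mapsto\langle G,z_\iota^\sharp\circ O\rangle$ is centered by oddness and $C\zeta$-Lipschitz by (2). It is thus sub-Gaussian with variance proxy $C\zeta^2/d$.

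The capacity of the Gaussian channel bounds the mutual information between $O$ and $\mathcal D$ by $Cn$. For every $t>0$, the Donsker–Varadhan inequality gives

$$t\,\mathbb E\max_{j,\iota}|\langle G_j,z_\iota^\sharp\circ O\rangle|\le Cn+\log(Cd^2)+Ct^2\zeta^2/d .$$

Optimizing in $t$ bounds the expected maximum by $C\zeta\sqrt{n/d}$.

**Linear parts.** Fix $j$ and $\iota$, and write $b(\mathcal D)=v(G_j)$, so that $|b|\le1$. By Lemma 4(c,d), the component of $v_\iota$ along $v$ is $O(\zeta)$. Let $u$ be the direction of its component orthogonal to $v$. It remains to bound $b\cdot u$.

Draw $u'$ uniformly from the unit sphere of $v^\perp$, and let $R$ be the reflection exchanging $u$ and $u'$. The network $\Theta R$ lies in the $O(d)$-orbit of $\Theta$, and its law is $O(d)$-invariant. So it has the same law as $\Theta$.

Let $e$ be the unit normal of the reflection. Since $e\perp v$, we have $\partial_ef=\partial_ef^\sharp$. Both $f$ and $f\circ R$ have the same average over the coordinate $e\cdot x$. The one-dimensional Poincaré inequality and (1) give, for typical weights,

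$$\|f\circ R-f\|_{12}\le C\|\partial_ef^\sharp\|_{12}\le C\zeta .$$

Put $S=\sum_\mu(f(Rx_\mu)-f(x_\mu))^2/\Delta$. By Rosenthal's inequality, $S\le Cn\zeta^2$ except with probability $Cn^{-3}$.

Let $\mathcal D^R$ be the data labelled by $f\circ R$. Given the weights, $u'$ and the inputs, the likelihood ratio of $\mathcal D^R$ to $\mathcal D$ has second moment $e^S$. With all events restricted to typical weights, Cauchy–Schwarz gives

$$\begin{aligned}\mathbb P(|b(\mathcal D)\cdot u|>t)&=\mathbb P(|b(\mathcal D^R)\cdot u'|>t)\\&\le Cn^{-3}+e^{Cn\zeta^2}\,\mathbb P(|b(\mathcal D)\cdot u'|>t)^{1/2}\\&\le Cd^{-3}+2e^{Cn\zeta^2-cdt^2}.\end{aligned}$$

The last step holds because, given $\Theta$, the vector $u'$ is uniform and independent of $b(\mathcal D)$.

Take $t=C'\zeta\sqrt{n/d}$ with $C'$ large. Since $n\zeta^2\ge\log d$, a union bound over the $O(d^2)$ pairs completes the upper bound.

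### B.2 Lower bound

Let $m=\lfloor\min(k_1,d)/2\rfloor$. Let $\mathcal A$ be the event that each of the first $m$ rows of $W_1'$ is at distance at least $\sqrt d/2$ from the span of the preceding rows. It holds with high probability. Let $\mathcal E$ be its intersection with the event

$$\max_{i,j}|(W_1W_1'^\top)_{ij}|\le\tfrac14\sqrt{d\log d}.$$

Suppose first that $W_1$ and $W_1'$ are independent, and condition on $W_1'\in\mathcal A$. In each row of $W_1W_1'^\top$, each of the first $m$ entries is Gaussian given the preceding ones, with standard deviation at least $\sqrt d/2$. Under the product law, $\mathcal E$ therefore has probability at most

$$\mathbb P\big(|Z|\le\tfrac12\sqrt{\log d}\big)^{mk_1}\le e^{-cd^{7/4}}.$$

Under the true joint law, the mutual information between $W_1$ and $W_1'$ is at most $Cn$. Data processing for relative entropy gives $\mathbb P(\mathcal E)\le(Cn+\log2)/(cd^{7/4})$. This tends to zero for $n\le d^{3/2}$. ∎

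## Appendix C. A single neuron in Gaussian noise

Let $d\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^N$. Let $H$ be a centered Gaussian field with covariance $N\Lambda g(\omega\cdot\omega')$, and denote its law by $\mathbb P_0$. Let $\mathbb P_1$ be the law of $\omega\mapsto H(\omega)+N\Lambda g(u\cdot\omega)$, with $u$ uniform. Set

$$\mathcal L=\frac{d\mathbb P_1}{d\mathbb P_0}=\int e^{H(\omega)-N\Lambda g(1)/2}d\omega,\qquad \Phi^b_N(\Lambda)=\frac1N\mathbb E_b\log\mathcal L\quad(b=0,1).$$

Then $\Phi^0_N\le0\le\Phi_N^1$.

We use two standard facts about $\log\int e^{X}$ for a Gaussian field $X$ with variances $O(N)$.

- It deviates from its mean by $\delta N$ with probability at most $2e^{-c\delta^2N}$.
- Changing the mean and covariance of $X$ uniformly by $o(N)$ changes its expectation by $o(N)$.

By rotation invariance, the first fact applies to $\log\mathcal L$ under both $\mathbb P_0$ and $\mathbb P_1$.

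We also use the replica-symmetry criterion for spherical spin glasses ([12, Proposition 2.3], with [13] for mixtures containing odd terms). If $g$ is a polynomial with nonnegative coefficients and $g(0)=g'(0)=0$, then $\Phi_N^0$ converges, and its limit is zero if and only if

$$\Lambda g(q)+q+\log(1-q)\le0\quad\text{for all }q\in[0,1).$$

**Lemma 5.** If $\Lambda<\Lambda_c$, then $\Phi^1_N(\Lambda)\to0$. If $\Lambda>\Lambda_c$, then $\liminf\Phi^1_N(\Lambda)>0$.

*Proof.* The polynomial truncations of $g$ converge uniformly on $[-1,1]$.

If $\Lambda<\Lambda_c$, every truncation satisfies the criterion, so $\Phi^0_N\to0$. If $\Lambda>\Lambda_c$, some truncation violates it. Adding the remaining terms can only decrease $\Phi_N^0$, by Jensen's inequality, so $\limsup\Phi_N^0<0$.

It remains to show that, along any subsequence, $\Phi^0_N\to0$ if and only if $\Phi^1_N\to0$. The event $\{|\log\mathcal L|\le\delta N\}$ has probabilities under $\mathbb P_0$ and $\mathbb P_1$ that differ by a factor at most $e^{\delta N}$.

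Suppose one free energy tends to zero and the other stays away from zero. By concentration, one probability tends to one. The other is at most $e^{-cN}$, with $c$ independent of $\delta$ when $\delta$ is small. This is impossible for $\delta<c$. ∎

**Lemma 6.** Let $0<\Lambda<\Lambda_c$ and $\varepsilon\in(0,1)$. There is $c_*>0$, depending only on $g,\Lambda,\varepsilon$, with the following property. Suppose continuous maps $\phi$ from the sphere to Euclidean space satisfy

$$\phi(\omega)\cdot\phi(\omega')=N\Lambda g(\omega\cdot\omega')+o(N)$$

uniformly. Observe $Y=\phi(\omega)+\xi$, with $\omega$ uniform and $\xi$ standard Gaussian. Then for large $N$, every unit-vector estimator satisfies $\mathbb P(|\hat\omega(Y)\cdot\omega|\ge\varepsilon)\le e^{-c_*N}$.

*Proof.* Choose $t>0$ with $\Lambda'=(1+t^2)\Lambda<\Lambda_c$, and add an observation $\tilde Y=t\phi(\omega)+\tilde\xi$ with independent noise. Let $\tilde{\mathcal L}$ be the likelihood ratio of $(Y,\tilde Y)$ to pure noise.

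Given $\omega$, the expectation of $\log\tilde{\mathcal L}$ is $N\Phi_N^1(\Lambda')+o(N)=o(N)$. Hence $\mathbb P(\log\tilde{\mathcal L}>\delta N)\le e^{-c\delta^2N}$ for fixed $\delta>0$ and large $N$.

Consider the event

$$\mathcal T=\big\{|\tilde Y\cdot\phi(\hat\omega(Y))|\ge tN\Lambda g(\varepsilon)/2\big\}.$$

Under pure noise it has probability at most $e^{-c'N}$. In the planted model, therefore,

$$\mathbb P(\mathcal T)\le e^{(\delta-c')N}+e^{-c\delta^2N}.$$

Take $\delta=c'/2$. Since $g$ is odd and increasing, $\mathcal T$ has conditional probability at least $1/2$ given $|\hat\omega\cdot\omega|\ge\varepsilon$. The claim follows. ∎

## Appendix D. Replacing a group of neurons by noise

In this appendix and the next, $L=1$ and $\sigma=\sigma_1$.

**Proposition 7.** Given $C_1$, there are $\varrho,c,C>0$ such that the following holds for large $d$. Let $F(x)=\sum_i\lambda_i\sigma(w_i\cdot x)$, where the matrix $W$ with rows $w_i$ satisfies $\|W\|_{\rm op}\le C_1$. Assume

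$$|\lambda|_2\le\varrho,\qquad|\lambda|_\infty^2\le\theta,\qquad\theta\ge1/d,\qquad n\theta\le cd .$$

Let $O$ be Haar distributed in a subgroup $SO(d-1)$ fixing $v(F)$, and put $\varsigma=\|F^\sharp\|_2$. Let $P$ and $Q$ be the laws of

$$\big(x_\mu,\ F^\sharp(Ox_\mu)+\sqrt\Delta\,\xi_\mu\big)_{\mu\le n}\qquad\text{and}\qquad\big(x_\mu,\ \sqrt{\Delta+\varsigma^2}\,\xi_\mu\big)_{\mu\le n}.$$

Then $\mathbb E_Q(dP/dQ)^2\le e^{Cn\theta}$.

*Proof.* Write $R=F^\sharp$. It is odd, with $|\nabla R|\le C\varrho$ and $\|\nabla^2R\|_{\rm op}\le C\sqrt\theta$ everywhere. Choose $\varrho$ so small that $\varsigma^2\le\Delta$, and that $e^{8R^2/\Delta}$ and $e^{8\varsigma^2Z^2/\Delta}$ have expectation at most $2$.

**Step 1: the second moment.** Let $\varphi$ be the density of $\mathcal N(0,\Delta+\varsigma^2)$, and let $\mathcal H=L^2(\mathbb R,dy/\varphi(y))$. Let $\Psi(t)\in\mathcal H$ be the density of $\mathcal N(t,\Delta)$. A Gaussian integral gives

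$$\|\Psi^{(j)}(t)\|_{\mathcal H}\le Ce^{t^2/\Delta},\qquad j=0,1,2 .$$

Thus $\Psi(R)$, $\Psi'(R)$ and $\Psi''(R)$ have bounded $L^4$ norms.

Put $\phi(x)=\Psi(R(x))-\varphi$, an element of $L^2(\mathcal N(0,I_d);\mathcal H)$. Norms and inner products below refer to this space. Since $\phi(x)$ integrates to zero in $y$,

$$\mathbb E_Q(dP/dQ)^2=\mathbb E_O(1+T(O))^n\le\mathbb E_O\,e^{nT(O)},\qquad T(O)=\langle\phi\circ O,\phi\rangle .$$

The inequality uses $1+T\ge0$.

**Step 2: low Hermite components.** We claim that the Hilbert–Schmidt norm of $\mathbb E\nabla^j\phi$ is at most $C\sqrt\theta$ for $j=0,1,2$. For $j=0$ this follows from (3), because $\mathbb E\Psi(\varsigma Z)=\varphi$.

For $j=1,2$ we use an elementary bound. If a random vector $U$ satisfies $\mathbb E\langle B,U\rangle^2\le C\theta|B|^2$ for all $B$, then every $\mathcal H$-valued $\Xi$ satisfies

$$\|\mathbb E[U\otimes\Xi]\|^2\le C\theta\,\mathbb E\|\Xi\|^2.$$

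We have $\nabla\phi=\nabla R\otimes\Psi'(R)$ and $\nabla^2\phi=\nabla R\nabla R^\top\otimes\Psi''(R)+\nabla^2R\otimes\Psi'(R)$. It suffices to check the hypothesis for three choices of $U$.

- For $U=\nabla R$, it is (1).
- For $U=\nabla R\nabla R^\top$, it follows from $|\nabla R^\top B\nabla R|\le C|B\nabla R|$ and (1).
- For $U=\nabla^2R$, the function $\langle B,U\rangle=\sum_i\lambda_i(w_i^\top Bw_i)\sigma''(w_i\cdot x)$ is odd. Its squared gradient is at most $C\theta\|WBW^\top\|_F^2\le C\theta\|B\|_F^2$, and Poincaré applies.

**Step 3: low spherical components.** Put $m=d-1$. Write $x=se+b\,\omega$, where $e$ is the fixed axis, $b\ge0$, and $\omega$ is a unit vector in $e^\perp$. The variables $s,b,\omega$ are independent. Let $\Pi_j$ project onto spherical harmonics of degree $j$ in $\omega$. We claim that

$$\|\Pi_j\phi\|^2\le C\theta,\qquad j=0,1,2.\tag{5}$$

By (1), $\|\partial_sR\|_8\le C\sqrt\theta$. The function

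$$x\cdot\nabla R=\sum_i\lambda_i(w_i\cdot x)\big(\sigma'(w_i\cdot x)-\mathbb E\sigma'(w_i\cdot x)\big)$$

is odd, and its squared gradient is at most $C\sum_i\lambda_i^2(1+(w_i\cdot x)^2)$. So its $L^8$ norm is bounded. From $b\,\partial_bR=x\cdot\nabla R-s\,\partial_sR$ and $\|b^{-1}\|_{16}\le Cd^{-1/2}$ we obtain $\|\partial_bR\|_4\le C\sqrt\theta$.

The law of $(s,b)$ is $1$-strongly log-concave. Its Poincaré inequality shows that $\bar\phi=\mathbb E[\phi\mid\omega]$ satisfies $\|\phi-\bar\phi\|\le C\sqrt\theta$.

Let $Y=\Pi_j\bar\phi$. The function $b^jY(\omega)$ is a homogeneous harmonic polynomial, so it lies in the $j$th Hermite space. By Step 2,

$$\mathbb E[b^j]\,\|Y\|^2=\langle\bar\phi,b^jY\rangle\le C\sqrt\theta\,\|b^jY\|\le C\sqrt\theta\ \mathbb E[b^j]\,\|Y\| .$$

This proves (5).

**Step 4: concentration on the group.** First, $\mathbb ET=\|\Pi_0\phi\|^2\le C\theta$.

Next, (2) and Hölder's inequality give $\|D_A\phi\|\le C\sqrt\theta\|A\|_F$. In particular, $O\mapsto\phi\circ O^{-1}$ is $C\sqrt\theta$-Lipschitz. The derivative of $T$ along $e^{tA}O$ is $\langle D_A\phi,\phi\circ O^{-1}\rangle$. Taking the supremum over $\|A\|_F=1$ shows that $|\nabla T|$ is $C\theta$-Lipschitz.

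Finally, decompose $T=\sum_jT_j$ with $T_j=\langle(\Pi_j\phi)\circ O,\Pi_j\phi\rangle$. The $T_j$ are orthogonal eigenfunctions of the Laplacian of $SO(m)$, with eigenvalues $-j(j+m-2)/2$. Schur orthogonality gives

$$\mathbb ET_j^2\le\|\Pi_j\phi\|^4/N_j,$$

where $N_j\ge\binom{m+j-2}{j}$ is the dimension of the harmonics of degree $j$. The ratio $j(j+m-2)/\binom{m+j-2}j$ decreases for $j\ge1$. It equals $1$ at $j=1$ and is $O(m^{-2})$ at $j=3$. With (5) and $\|\phi\|\le C$, this yields

$$\mathbb E|\nabla T|^2\le C(\theta^2+d^{-2})\le C\theta^2 .$$

If $c$ is small, (4) applies and gives $\log\mathbb Ee^{nT}\le Cn\theta+Cn^2\theta^2/d\le Cn\theta$. ∎

## Appendix E. Proof of Theorem 2

Write $k=k_1$ and $\lambda_i=a_i/\sqrt k$. Here $\sigma(t)=\kappa_1t+\psi(t)$ and $\epsilon_r=g(1)+\Delta$. Fix $\varepsilon\in(0,1)$, a bound $C_1$ that holds with high probability for $\|W_1\|_{\rm op}/\sqrt d$, and a small $\eta>0$ to be chosen last.

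### E.1 Decomposition

Call a neuron *light* if $|a_i|\le\eta\sqrt{\log d}$, and *heavy* otherwise. In probability, $\sum\lambda_i^2$ tends to one over the light neurons and to zero over the heavy ones. Condition on such a readout $a$.

Split the light neurons into $J$ groups, each with $\sum\lambda_i^2\le\varrho^2$. The number $J$ depends only on the constant $\varrho$ of Proposition 7, and not on $\eta$.

Fix $i\in I$, and remove it from its group or from the heavy set. Let $F_1,\dots,F_J$ be the contributions of the groups, and $F_{\rm h}$ that of the heavy neurons. Put

$$V=\sum_jv(F_j)+\lambda_i\kappa_1w_i,\qquad\epsilon=\Delta+\sum_j\|F_j^\sharp\|_2^2 .$$

The labels are

$$y=V\cdot x+\lambda_i\psi(w_i\cdot x)+F_{\rm h}(x)+\sum_jF_j^\sharp(x)+\sqrt\Delta\,\xi.\tag{6}$$

For a deterministic sequence $\delta_d\to0$, let $\mathcal G_i$ be the following event.

1. The weight matrix of each group has operator norm at most $C_1$.
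2. $|\epsilon-\epsilon_r|\le\delta_d$, $\ \big||w_i|-1\big|\le\delta_d$, and $|w_i\cdot V|\le\delta_d|V|$.
3. For all $|w|,|w'|\le2$, the empirical mean of $\psi(w\cdot x_\mu)\psi(w'\cdot x_\mu)$ is within $\delta_d$ of its expectation.

If $\delta_d$ decreases slowly enough, all the events $\mathcal G_i$ hold simultaneously with high probability. We check conditions 2 and 3.

With high probability, all rows have norm $1+O(\zeta)$ and mutual inner products $O(\zeta)$. The non-linear parts of the neurons have Hermite rank at least three. Their Gram matrix thus has diagonal $g(1)+o(1)$ and off-diagonal entries $O(\zeta^3)$. Since $k\zeta^3\to0$, we get $\epsilon\to\epsilon_r$ uniformly in $i$.

The vector $\sum_jv(F_j)$ is independent of $w_i$. It differs from $v$ by $o(1)$, and $|v|^2\to\kappa_1^2>0$. A Gaussian tail bound and a union bound give the last part of condition 2.

Condition 3 follows from Bernstein's inequality on a net, because $n/d\to\infty$. The net extends to all $w,w'$ because $\psi$ is Lipschitz and the input matrix has norm at most $2\sqrt n$ with high probability.

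### E.2 Replacing the light neurons

Fix an estimator $\hat w$, and let $\mathcal E=\mathcal G_i\cap\{|\hat w\cdot w_i|\ge\varepsilon\}$. Let $\mathbb P^{(j)}$ be the model in which $F_1^\sharp,\dots,F_j^\sharp$ in (6) are replaced by independent Gaussian noises of the same variances. The true model is $\mathbb P^{(0)}$.

Apply to the weights of group $j$ a Haar rotation fixing $v(F_j)$. This preserves their law, and leaves $V$, $\epsilon$ and $\mathcal G_i$ unchanged. Condition on all the weights before this rotation.

The data under $\mathbb P^{(j-1)}$ and $\mathbb P^{(j)}$ are then obtained from the laws $P$ and $Q$ of Proposition 7 by the same operation: adding a known function of $x$ and independent Gaussian noise.

Take $\theta=\eta^2\log d/k$. Then $\theta\ge1/d$ for large $d$, and $n\theta\le2\eta^2\tau d/\gamma_1$, so the proposition applies for small $\eta$. By Cauchy–Schwarz,

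$$\mathbb P^{(j-1)}(\mathcal E)\le\big(e^{Cn\theta}\,\mathbb P^{(j)}(\mathcal E)\big)^{1/2}.$$

Iterating,

$$\mathbb P^{(0)}(\mathcal E)\le e^{Cn\theta}\,\mathbb P^{(J)}(\mathcal E)^{2^{-J}}.\tag{7}$$

### E.3 Reduction to one neuron

Under $\mathbb P^{(J)}$,

$$y=V\cdot x+\lambda_i\psi(w_i\cdot x)+F_{\rm h}(x)+\sqrt\epsilon\,\xi .$$

Drop condition 1 from $\mathcal E$, and reveal $F_{\rm h}$, $V$, $\epsilon$, $|w_i|$ and $w_i\cdot V$ to the estimator. The triple $(V,w_i,\epsilon)$ is invariant in law under simultaneous rotation of its two vectors, and it is independent of the heavy neurons and the inputs. So the direction $\omega$ of the component of $w_i$ orthogonal to $V$ is still uniform.

After subtracting the known terms, we observe $\phi(\omega)+\xi$, with

$$\phi(\omega)_\mu=\lambda_i\,\psi(w_i\cdot x_\mu)/\sqrt\epsilon .$$

Since $i\in I$, we have $\lambda_i^2\le\Lambda\epsilon_rd/n$. We may assume equality, because a weaker signal can be simulated by rescaling and adding noise.

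Conditions 2 and 3 now give $\phi(\omega)\cdot\phi(\omega')=d\Lambda g(\omega\cdot\omega')+o(d)$ uniformly. They also show that overlap $\varepsilon$ with $w_i$ yields overlap at least $\varepsilon/2$ with $\omega$. Lemma 6, with $N=d-1$, gives

$$\mathbb P^{(J)}(\mathcal E)\le e^{-c_*(d-1)},$$

where $c_*$ does not depend on $\eta$.

Choose $\eta$ so small that $Cn\theta\le2^{-J-1}c_*d$. By (7), $\mathbb P^{(0)}(\mathcal E)$ is exponentially small in $d$, uniformly over $i$ and the estimator. A union bound completes the proof. ∎

## Appendix F. Proof of Theorem 3

### F.1 The estimator

Choose a fixed $\tau\in(\tau_\star,2\tau_\star]$ below $\liminf n\log d/d^2$, and put

$$\Lambda=\frac{2\tau}{\gamma_L\epsilon_r}\in(\Lambda_c,2\Lambda_c],\qquad\lambda=\sqrt{2\log d/k_L}.$$

Use $\lceil d^{3/2}\rceil$ samples to compute the empirical mean $\tilde v$ of $yx$. Then $|\tilde v-v|\to0$ in probability.

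Take $\lfloor\tau d^2/\log d\rfloor$ further samples, and denote their number by $n$ from now on. Then $n\lambda^2/\epsilon_r=(1+o(1))\Lambda d$. For unit vectors $w$, define

$$X_\mu(w)=\frac{\lambda}{\epsilon_r}(y_\mu-\tilde v\cdot x_\mu)\,\psi(w\cdot x_\mu),\qquad\mathcal Z=\int e^{\sum_\mu X_\mu(w)}dw .$$

The estimator $\hat w$ is a sample from the measure $\mathcal Z^{-1}e^{\sum_\mu X_\mu(w)}dw$.

Condition on typical weights and on $\tilde v$. The fields $X_\mu$ are then independent and identically distributed. Each $X_\mu(w)$ has sub-exponential norm at most $C\lambda$. By (G) and Lemma 4(d), uniformly in $w,w'$,

$$n\,\mathbb E[X_1(w)X_1(w')]=d\Lambda g(w\cdot w')+o(d).\tag{8}$$

Since $\psi$ is orthogonal to linear functions, the mean is

$$M(w):=n\,\mathbb EX_1(w)=\frac{n\lambda}{\epsilon_r}\,\mathbb E_x[f(x)\psi(w\cdot x)].$$

### F.2 A bound on the mean

We show that, uniformly in $w$ and with $C$ independent of $\tau$,

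$$|M(w)|\le Cd\sum_\iota|v_\iota\cdot w|^3+o(d).\tag{9}$$

The Hermite expansion of $\psi$ starts at degree three or higher. Three integrations by parts give $|\mathbb E_x[f\,\psi(w\cdot x)]|\le\|\psi\|_2\|\partial_w^3f\|_2$. With dots denoting $\partial_w$, the chain rule gives

$$\partial_w^3f=\sum_{\ell,i}\beta_{\ell,i}\Big(\sigma_\ell'''(z_{\ell,i})\,\dot z_{\ell,i}^3+3\sigma_\ell''(z_{\ell,i})\,\dot z_{\ell,i}\ddot z_{\ell,i}\Big).$$

For the first term, $\dot z_\iota=v_\iota\cdot w+\partial_wz_\iota^\sharp$, and $\|\partial_wz_\iota^\sharp\|_{12}\le C\zeta$ by (1). Its $L^2$ norm is therefore at most

$$C\zeta\Big(\sum_\iota|v_\iota\cdot w|^3+d\zeta^3\Big).$$

For the second term, Lemma 4(a) gives $|\dot z_\ell|_2+|\ddot z_\ell|_2\le C$. By Hölder's inequality, layer $\ell$ contributes at most

$$C|\beta_\ell|_4\,|\dot z_\ell|_2\,|\ddot z_\ell|_4\le C|\beta_\ell|_4\,|\ddot z_\ell|_\infty^{1/2}.$$

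By Lemma 4(b), this has $L^2$ norm at most $Cd^{-1/4}\zeta^{1/2}=o(\zeta)$.

Since $d\zeta^3\to0$ and $n\lambda\zeta\le Cd$, we obtain (9). In particular, $|M|\le Cd$.

### F.3 The partition function is large

Let $H_\mu$ be independent copies of the field $H$ of Appendix C, with $N=d$. Replace the $X_\mu$, one at a time, by $M/n+H_\mu/\sqrt n$.

At each step, let $\langle\cdot\rangle_\mu$ be the Gibbs average with the $\mu$th term omitted. It is independent of that term. For either choice $X$ of the term, Taylor's formula gives

$$\mathbb E\log\langle e^X\rangle_\mu=\mathbb E\Big[\langle X\rangle_\mu+\tfrac12\langle X^2\rangle_\mu-\tfrac12\langle X\rangle_\mu^2\Big]+O(\lambda^3).$$

The remainder is controlled by $\mathbb E\big[\langle|X|^3e^{|X|}\rangle_\mu\langle e^{|X|}\rangle_\mu\big]\le C\lambda^3$. The two choices have equal means, and by (8) their second moments agree up to $o(d/n)$. Since $n\lambda^3=o(d)$,

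$$\mathbb E\log\mathcal Z=\mathbb E\log\int e^{M+H}dw+o(d).\tag{10}$$

Let $i_\star$ maximize $|a_i|$. It is independent of the hidden weights, and $|a_{i_\star}|/\sqrt{k_L}=(1+o_{\mathbb P}(1))\lambda$. Put

$$u=\mathrm{sign}(a_{i_\star})\,\frac{v_{L,i_\star}}{|v_{L,i_\star}|},\qquad m_i(w)=\mathbb E_x[h_{L,i}(x)\,\psi(w\cdot x)].$$

By Poincaré, $\sum_im_i(w)^2\le C$. By (G), Lemma 4(d) and the definition of $\psi$,

$$\mathrm{sign}(a_{i_\star})\,m_{i_\star}(w)=g(u\cdot w)+o(1)$$

uniformly in $w$. Consequently,

$$M(w)=d\Lambda g(u\cdot w)+\frac{n\lambda}{\epsilon_r\sqrt{k_L}}\sum_{i\ne i_\star}a_im_i(w)+o(d).$$

Let $\nu$ be the average over $H$ of the Gibbs measure proportional to $e^{H(w)+d\Lambda g(u\cdot w)}dw$. It depends on the weights only through $u$. Jensen's inequality gives

$$\mathbb E\log\int e^{M+H}dw\ \ge\ d\Big(\Phi^1_d(\Lambda)+\frac{\Lambda g(1)}2\Big)+\frac{n\lambda}{\epsilon_r\sqrt{k_L}}\sum_{i\ne i_\star}a_i\int m_i\,d\nu-o(d).$$

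Given the hidden weights, $i_\star$ and $a_{i_\star}$, the remaining $a_i$ are independent and centered, with variance at most one. The sum is therefore $O_{\mathbb P}(1)$, while its prefactor is $O(d/\sqrt{\log d})$.

Finally, $\langle X\rangle_\mu\le\log\langle e^X\rangle_\mu\le\langle e^X-1\rangle_\mu$. The Efron–Stein inequality then gives $\mathrm{Var}(\log\mathcal Z)\le Cn\lambda^2=O(d)$.

Together with (10) and Lemma 5, this shows that for some $\delta>0$, with high probability,

$$\log\mathcal Z\ge d\,\Lambda g(1)/2+\delta d.\tag{11}$$

### F.4 Unspecialized directions have little mass

Let $\mathcal R=\{w:\max_\iota|v_\iota\cdot w|<c_0\}$. By (8) and the sub-exponential bound,

$$\mathbb E\int_{\mathcal R}e^{\sum_\mu X_\mu(w)}dw\le e^{d\Lambda g(1)/2+o(d)}\int_{\mathcal R}e^{M(w)}dw.\tag{12}$$

Fix $\varepsilon>0$, and let $S=\{\iota:|v_\iota\cdot w|>\varepsilon\}$. By Lemma 4(a), $|S|\le C/\varepsilon^2$. Let $P_S$ project onto the span of the $v_\iota$ with $\iota\in S$. For $w\in\mathcal R$, (9) and Lemma 4(a) give

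$$M(w)\le C\varepsilon d+Cc_0\,d\,|P_Sw|^2+o(d).$$

Choose $c_0$ with $Cc_0\le1/4$. This choice does not depend on $\tau$ or $\varepsilon$.

For a fixed set $S$, the moments of $d|P_Sw|^2$ are at most those of a $\chi^2_{|S|}$ variable. Hence $\int e^{d|P_Sw|^2/4}dw\le2^{|S|/2}$. There are polynomially many possible sets $S$, and $\varepsilon$ is arbitrary, so the last integral in (12) is at most $e^{o(d)}$.

By Markov's inequality and (11), $\hat w\notin\mathcal R$ with high probability. This proves the first claim of Theorem 3.

### F.5 From the estimator to the posterior

Regard the estimator's independent randomness as part of the full data set $\mathcal D$. There is a layer $\ell$, possibly depending on $d$, such that with probability at least $1/(2L)$ the weights satisfy Lemma 4(a) and some neuron $\iota$ of that layer has $|v_\iota\cdot\hat w|\ge c_0$.

On this event, let $U=\pm z_\iota$ for the first such neuron, with the sign chosen so that $\langle U,\hat w\cdot x\rangle\ge c_0$. Otherwise let $U=0$. Define $U'$ from $\Theta'$ by the same rule.

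Given $\mathcal D$, the functions $U$ and $U'$ are independent and identically distributed. Since $\hat w\cdot x$ has unit norm and is determined by $\mathcal D$,

$$\mathbb E\langle U,U'\rangle=\mathbb E\big\|\mathbb E[U\mid\mathcal D]\big\|_2^2\ge\big(\mathbb E\langle U,\hat w\cdot x\rangle\big)^2\ge\Big(\frac{c_0}{2L}\Big)^2 .$$

On the other hand, $\langle U,U'\rangle\le\min(\mathcal Q,C)$. Therefore $\mathbb P(\mathcal Q\ge c_1)\ge c_1$ for a constant $c_1>0$ and all large $d$. ∎
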